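\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage{mathpazo}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\varepsilon}

\title{Absentmindedness by Design:\\ A Unique-Outcome Folk Theorem for Bargaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Absentmindedness can force bargainers to delay. I study alternating offers over a divisible pie, with commonly known payoffs, a discount factor $\delta<1$, and a deadline $T$. The player who makes the last offer has a finite memory and can lose track of the date. Her memory may be random and may react to offers, and her opponent observes its state. Take any date $t\leq T-4$ and any division that give each player a discounted payoff above $5(1-\delta)+1/(T-t-2)$. I construct a memory under which this is the unique outcome of multiselves equilibrium with Markov strategies and consistent beliefs. Forgetting can therefore win a patient player nearly the whole pie, or compel delay that survives as offers become frequent. Without the last offer she never gets more than her Rubinstein share, and with the last offer but fewer than $T$ memory states the Rubinstein outcome remains an equilibrium.
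\end{abstract}

\newpage

\begin{quote}
\itshape Now, if you only kept on good terms with him, he'd do almost anything you liked with the clock.

\hfill --- {\normalfont Lewis Carroll,} Alice's Adventures in Wonderland
\end{quote}

\section{Introduction}

Two impatient parties who know each other's payoffs should agree at once. \citet{wittbrodt} suggests a reason why they may not: one of them cannot tell how close the deadline is. She may then refuse a final offer, and her opponent may concede to avoid that risk. Two features of his results limit this explanation. First, delay is only a possibility, since it coexists with equilibria in which agreement is immediate. Second, it depends on indivisibility. When the surplus can be split freely and the players discount, both the delay and the absentminded player's bargaining power disappear from his model. This leaves open whether absentmindedness can ever \textit{compel} delay in the standard problem of dividing a shrinking pie.

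I show that it can, and that with patient players it can compel almost any other outcome too. The game is the finite-horizon alternating-offers game of \citet{stahl} and \citet{rubinstein82}. The one change is that the player who makes the last offer has a finite memory. Its state is updated after each rejection, by a rule that may be random and may depend on the rejected offer. Her opponent sees the state and the date. The memory determines only what she knows; in every state she chooses optimally given her beliefs. The solution concept is Wittbrodt's multiselves equilibrium, with Markov strategies and consistent beliefs.

The main result is a folk theorem without multiplicity. Fix a division of the pie and a date $t\leq T-4$, where $T$ is the deadline. Suppose each player's discounted payoff exceeds $5(1-\delta)+1/(T-t-2)$. Then there is a memory under which an equilibrium exists and \textit{every} equilibrium ends with that division at that date. No state of this memory confuses more than two dates, and on the equilibrium path she always knows the date. For example, let $\delta=0.99$ and $T=200$. One memory gives her $94$ percent of the pie at once, and another gives $94$ percent to her opponent. A third forces an equal split in period $100$, by which time $63$ percent of the surplus is gone.

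Two kinds of confusion drive the result. A proposer who believes that the last period has come demands everything. If the date is in fact earlier, she wastes her turn, which helps her opponent. A responder who believes that the last period comes next holds out for nearly everything, which helps her. The difficulty is to make her hold these beliefs in every equilibrium. Bayes' rule will do so only if play really does reach the deadline with positive probability, and that requires forced delay, the very thing to be explained. I break the circle by induction. A small confusion in the last three periods forces delay near the deadline. That delay pins down beliefs in states that can be used slightly earlier, these states force delay earlier still, and so on back to the first period. The effect is renewed at each step, so it does not fade as the deadline recedes.

I also show what the result requires. A memory that always reveals the date leaves backward induction intact. If her opponent makes the last offer, no memory gives her more than her Rubinstein share. If she makes the last offer but has fewer than $T$ states, immediate agreement on the Rubinstein split is always an equilibrium. To force delay she must be able to count to the deadline and also be able to lose count.

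\subsection*{Related Literature}

The closest paper is \citet{wittbrodt}, from which I take the question and the solution concept. In his baseline model the respondent remembers nothing and there are two possible agreements. In his two-period model with side payments and one-sided offers, delay is possible only if $\delta=1$. I allow counteroffers and partial memory, and obtain delay in all equilibria with $\delta<1$. The multiselves approach goes back to \citet{pr} and \citet{ahp}, and \citet{lms} combine it with the consistency requirement of \citet{kw}. Memory is modeled as a finite stochastic automaton, as in \citet{wilson}.

Other explanations of delay change what players want or can do \citep{fs,mm,li}, or add obstinate types \citep{ag,fanning}. Under complete information, \citet{hh}, \citet{fg}, and \citet{az} support delay by threatening to switch between extreme equilibria. The last step of my proof is their construction. The new step is to produce extreme continuation payoffs that hold in every equilibrium, so that the threats involve no equilibrium selection.

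\citet{wy} prove an unrefinable folk theorem by perturbing higher-order beliefs about payoffs, extending the contagion argument of \citet{rubinstein89}. My induction has a similar flavor, but payoffs remain common knowledge and the uncertainty concerns only the date. Using rare events to determine beliefs after a deviation is an idea of \citet{fkl}. It is also known that forgetting can substitute for commitment. \citet{chen} study an agent who cannot tell a test from a real task, \citet{berker} show that recall can hurt every player, and \citet{schlegel} give examples in which a player chooses to forget, including one in reputational bargaining. My construction shares with the first of these the device of confusing a real decision with a decoy. Here the decoy lies at the end of a negotiation, and the players must be induced to go there.

\section{Model}

Two players divide a pie of size $1$ in periods $t=1,\dots,T$. The cognizant player $C$ (he) proposes in odd periods, and the absentminded player $A$ (she) proposes in even periods. Unless stated otherwise $T$ is even, so $A$ has the last offer. An offer $x\in[0,1]$ is the \textit{responder's} share. If it is accepted in period $t$, the responder gets $\delta^{t-1}x$ and the proposer gets $\delta^{t-1}(1-x)$. If all $T$ offers are rejected, both get $0$. Throughout, $0<\delta<1$ and $\eps=1-\delta$.

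\begin{defn}[Memory]
A memory consists of a finite set $S$ of states, divided into odd and even states, an initial lottery over odd states, and a Borel transition rule $q$. When the offer $x$ is rejected in state $s$, a state of the opposite parity is drawn from $q(\cdot\mid s,x)$.
\end{defn}

The memory is common knowledge. Player $A$ observes only the current state and, when she responds, the current offer. Since $q$ does not depend on $t$, she has no access to an outside clock. Player $C$ observes everything. Complete absentmindedness is the case of one odd and one even state.

A \textit{position} is a pair $(s,t)$ that occurs with positive probability along some sequence of rejected offers. Let $D(s)$ be the set of dates $t$ for which $(s,t)$ is a position, and discard states for which it is empty. A state is \textit{dated} if $D(s)$ is a singleton, so that $A$ knows the date. It is \textit{plain} if its transition does not depend on the offer.

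A strategy profile assigns to each position an offer distribution $\sigma_{s,t}$ and a Borel acceptance rule $p_{s,t}:[0,1]\to[0,1]$. The components chosen by $A$ cannot depend on $t$. Thus $C$'s strategy is Markov: it depends on the past only through the date and the state. Let $U^i(s,t)$ be player $i$'s expected payoff at $(s,t)$, in period-$t$ units. The payoff after a rejection of $x$ is
\[
K^i(s,t,x)=\delta\sum_{s'}q(s'\mid s,x)\,U^i(s',t+1)\quad\text{for }t<T,\qquad K^i(s,T,x)=0.
\]
Note that $K^A+K^C\leq\delta$.

In state $s$, player $A$ has a belief $\gamma_s\in\Delta(D(s))$ about the date. In an odd state she revises it to $\alpha_{s,x}\in\Delta(D(s))$ after hearing $x$. Beliefs are \textit{consistent} if two conditions hold. First,
\[
\gamma_s(t)=\lim_{n\to\infty}\frac{\Pr^n(s,t)}{\sum_{k}\Pr^n(s,k)}
\]
for some sequence of profiles that reach every position and converge to the given profile. Here $\Pr^n(s,t)$ is the probability of reaching $(s,t)$ under the $n$th profile. Offer distributions converge in total variation and acceptance rules converge uniformly. Second, $\alpha_{s,x}$ is a conditional distribution of $t$ given $x$ when $t\sim\gamma_s$ and $x\sim\sigma_{s,t}$. After an unexpected offer, $A$ may therefore hold any belief on $D(s)$.

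\begin{defn}[MBE]
A profile and beliefs form a Multiselves Bargaining Equilibrium if:
\begin{enumerate}[(i)]
\item At odd positions, $\sigma_{s,t}$ is concentrated on maximizers of
\[
p_{s,t}(x)(1-x)+(1-p_{s,t}(x))K^C(s,t,x).
\]
At even positions, $C$ accepts if $x>K^C(s,t,x)$ and rejects if $x<K^C(s,t,x)$.
\item Beliefs are consistent.
\item In an even state $s$, $A$'s offers are concentrated on maximizers of
\[
\sum_t\gamma_s(t)\delta^{t-1}\left[p_{s,t}(x)(1-x)+(1-p_{s,t}(x))K^A(s,t,x)\right].
\]
In an odd state $s$, she accepts $x$ if $\sum_t\alpha_{s,x}(t)\delta^{t-1}[x-K^A(s,t,x)]$ is positive and rejects if it is negative.
\end{enumerate}
\end{defn}

This adapts the definition in \citet{wittbrodt} and builds in a version of his sequential refinement.\footnote{He also rules out offers that are rejected for certain, in order to remove trivial equilibria at $\delta=1$. I do not. In the equilibria below, making such an offer can be strictly optimal.} In (iii), $A$ takes her own behavior on other occasions as given. Condition (i) makes $C$'s strategy optimal among all history-dependent strategies, but my uniqueness claims concern equilibria in Markov strategies.

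\section{Analysis}

The benchmark memory is the \textit{clock}, a chain of plain dated states $B_1\to B_2\to\dots\to B_T$. It yields backward induction. Agreement is immediate at each $B_t$, and $C$'s share is
\begin{equation}\label{E:clock}
b_t=\frac{\delta(1-\delta^{T-t})}{1+\delta}\quad(t\text{ even}),\qquad b_t=\eps+\delta b_{t+1}\quad(t\text{ odd}).
\end{equation}
As $T\to\infty$, $A$'s share $1-b_1$ tends to her \textit{Rubinstein share} $\delta/(1+\delta)$. A small departure from the clock is enough to make delay unavoidable.

\begin{ex}\label{X:loop}
Let $T=4$ and $\delta\geq0.8$. If a positive offer is rejected in period $1$, the memory moves to $B_2$. If the offer $0$ is rejected, it enters a \textit{loop} of two plain states, $E\to F\to E$. In state $E$, player $A$ cannot tell period $T-2$ from period $T$.

State $F$ is dated and plain, so the players agree there. Hence $A$ believes in state $E$ that the date is $T-2$, and she offers $C$ his continuation value $c$ at that date (Lemmas \ref{L:block}--\ref{L:two}). She makes the same offer in period $T$, so $c=\delta[1-\delta(1-c)]$. It follows that
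\begin{equation}\label{E:loop}
U^C(E,T-2)=U^C(E,T)=\frac{\delta}{1+\delta},\qquad U^C(F,T-1)=\frac{1}{1+\delta},
\end{equation}
with $A$ receiving the rest. In period $1$, the offer $0$ is rejected and gives $C$ the payoff $\delta^2/(1+\delta)$. Any other offer gives him at most $b_1=\eps(1+\delta^2)$, which is less because $\delta^2+\delta^4>1$. So every MBE ends in period $2$.
\end{ex}

In the example, $C$ spends a period to deprive $A$ of her ultimatum. With a distant deadline, that ultimatum is worth too little to justify waiting. The main result shows that memory nevertheless controls the outcome. Write $(t^*,y)$ for agreement in period $t^*$ with share $y$ for $A$. A memory \textit{implements} an outcome, or a lottery over outcomes, if an MBE exists and every MBE induces it.

\begin{thm}[Unique-Outcome Folk Theorem]\label{T:main}
Let $T$ be even, $1\leq t^*\leq T-4$, and $y\in[0,1]$. Suppose that
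\begin{equation}\label{E:margin}
\delta^{t^*-1}\min\{y,1-y\}>\kappa:=5(1-\delta)+\frac{1}{T-t^*-2}.
\end{equation}
Then some memory with $O(T^2)$ states implements $(t^*,y)$. Each of its states is compatible with at most two dates, and each state on the equilibrium path is dated. Any finite lottery over such outcomes can also be implemented.
\end{thm}

The proof is in the Appendix. For each player $i$ and date $t\leq T-2$, it builds a \textit{routine} $M^i_t$. This is a part of the memory that is entered at date $t$. When $\delta$ is near $1$ and $T-t$ is large, it gives $i$ nearly the whole pie in every MBE. A player who departs from the target outcome sets off the other player's routine.

Each routine contains a \textit{corridor}, a chain of dated states that is entered with small probability and runs to the deadline. In the corridor, as in period $1$ of Example \ref{X:loop}, each proposer strictly prefers to make an offer that is rejected. The corridor places $A$ in chosen states at chosen dates. Suppose it places her in a state at date $T$, and the same state occurs earlier only after the rejection of an offer that is surely accepted. Then Bayes' rule tells her that the date is $T$, even when it is not. A corridor that starts at date $u$ needs only routines that start after $u$, which allows the induction.

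In $C$'s routine, $A$ mistakes each of her intermediate turns for the last one, and the last one for the first. Her own routine is more delicate, because beliefs after unexpected offers are free. She may read a low offer as a sign that the date is early, and accept it. But if she did so too often, $C$ would also make that offer in period $T-1$, where it would be expected and refused. His incentives in period $T-1$ thus bound what he can extract at earlier dates. The resulting bound is of the best possible order.

\begin{cor}[Bargaining Power]\label{C:power}
Let $T\geq4$ be even and $\delta\geq0.9$. There is a memory under which an MBE exists and every MBE has immediate agreement with a share of at least $1-4(1-\delta)$ for $A$. Under no memory does an MBE give her more than $1-(1-\delta)$.
\end{cor}

Next fix a discount rate $r>0$ and a real-time deadline $\tau>0$. Let period $t$ take place at time $t\tau/T$, and let $\delta=e^{-r\tau/T}$.

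\begin{cor}[Real-Time Delay]\label{C:real}
Let $\nu$ be any probability distribution on $[0,\tau]\times[0,1]$. For each large even $T$, some memory implements a distribution $\nu_T$ of the time of agreement and $A$'s share, such that $\nu_T\to\nu$ weakly.
\end{cor}

In particular, the concentration of agreements just before a deadline documented by \citet{rms} can be the only equilibrium prediction, although payoffs are commonly known and offers are frequent.

\subsection{Ex-Ante Optimality}

\citet{wittbrodt} relates his equilibria to plans chosen before play. Call an MBE \textit{ex-ante optimal} if $A$ cannot gain by changing her entire strategy, with $C$'s strategy held fixed. Here this is a real restriction, because she could plan to hold out until period $T$. Up to the margin $\kappa$, it is the only one.

\begin{prop}\label{P:exante}
Let $T$ be even. Under any memory, an ex-ante optimal MBE gives $A$ at least $\delta^{T-1}$. If $(t^*,y)$ satisfies the hypotheses of Theorem \ref{T:main} and $\delta^{t^*-1}y\geq\delta^{T-1}+\kappa$, then the memory constructed there has an ex-ante optimal MBE.
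\end{prop}

\subsection{Interpretation and Application}

Consider a principal who negotiates through a software agent. She may be unable to bind the agent to a demand, yet able to fix and publish the rule by which its records are kept. Corollary \ref{C:power} says that, for a patient agent who has the last offer, control of the records is almost as valuable as full commitment. The agent shares the principal's objective and always acts optimally on what it knows.

For an outside observer, Theorem \ref{T:main} is a caution. The bare hypothesis that the last mover can lose track of time places almost no restriction on the outcomes of patient bargaining, even if one insists on a unique prediction. Restrictions must come from assumptions about how she forgets. The memories here are designed for their purpose, and I do not claim that they describe human forgetting.

\section{Limits of Memory Design}

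Theorem \ref{T:main} uses confusion about dates, the last offer, and many states. Each is needed.\footnote{So are counteroffers, by the undercutting argument in \citet{wittbrodt}. Suppose $C$ makes every offer, and let $w$ be $A$'s largest payoff over all positions. She accepts anything above $\delta w$, so he never offers more than $\delta w$. Hence $w\leq\delta w$ and $w=0$, whatever her memory.}

\begin{thm}[Necessary Conditions]\label{T:limits}
Fix any $\delta\in(0,1)$ and any memory.
\begin{enumerate}[(i)]
\item If every state is dated, every MBE has the backward induction outcome.
\item If $T$ is odd, every MBE gives $A$ at most $\delta/(1+\delta)$.
\item If $T$ is even and $|S|<T$, some MBE has immediate agreement with share $\delta/(1+\delta)$ for $A$.
\end{enumerate}
\end{thm}

By (i), randomness and forgotten offers have no effect on their own. By (ii) and Corollary \ref{C:power}, the last offer can be worth about half the pie to a patient, forgetful player, however remote the deadline. With a clock its value vanishes as $T\to\infty$. By (iii), implementing any outcome other than Rubinstein's takes at least $T$ states.

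\section{Conclusion}

Absentmindedness can be a necessary cause of delay and a source of almost complete bargaining power, even with a divisible surplus and discounting. Three questions remain open. The number of states required lies between $T$ and order $T^2$. The construction lets memory react to offers, and I do not know what can be implemented without this. It also lets the opponent see the state of the memory. If the state were hidden, a player who knew the date might try to build a reputation for not knowing it.

\appendix
\section*{Appendix}

I omit arguments of $U^i$ and $K^i$ when they are clear, and extend $U^i$ to lotteries over states by taking expectations.

\subsection*{Preliminaries}

A set $Z$ of states is a \textit{block} if there are a date $u$ and a lottery $\pi$ on $Z$ with the following property. Play can move into $Z$ only at date $u$, and conditional on doing so, from any position after any offer or at the start of the game, the new state has law $\pi$. Let $\Pr_Z$ be the law of play started from $\pi$ at date $u$. Blocks take the place of subgames.

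\begin{lem}\label{L:block}
Suppose beliefs are consistent, $Z$ is a block, and $s\in Z$ is visited with positive probability under $\Pr_Z$. Then $\gamma_s(t)$ is proportional to $\Pr_Z(s,t)$.
\end{lem}
\begin{proof}
Let $e_n>0$ be the probability of entering $Z$ under the $n$th approximating profile. Strategies are Markov, so $\Pr^n(s,t)=e_n\Pr^n_Z(s,t)$. The factor $e_n$ cancels in the definition of $\gamma_s$, and $\Pr^n_Z(s,t)\to\Pr_Z(s,t)$.
\end{proof}

\begin{lem}\label{L:dated}
In any MBE:
\begin{enumerate}[(a)]
\item $U^C\geq\eps$ at every odd position.
\item In a dated state with proposer $i$ and responder $j$, the offer $x$ gives $i$ at most $1-K^j(x)$.
\item If in addition $K^j$ does not depend on $x$, then $i$ offers $K^j$ and $j$ accepts for certain.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Since $K^A\leq\delta$, player $A$ accepts every $x>\delta$ under any belief.

(b) Acceptance requires $x\geq K^j(x)$, and rejection gives $i$ at most $\delta-K^j(x)$.

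(c) Offers above $K^j$ are accepted, so the supremum of $i$'s payoff is $1-K^j$. It is attained in equilibrium, and only the offer $K^j$, accepted for certain, attains it.
\end{proof}

\begin{lem}\label{L:two}
Let $s$ be a plain even state with $D(s)=\{k,T\}$ and $k<T$. In an MBE, let $c=K^C(s,k)$.
\begin{enumerate}[(a)]
\item If $\gamma_s(T)\leq\eps\gamma_s(k)$, then $A$ offers $c$, and $C$ accepts at both dates.
\item If $\gamma_s(T)=1$, then $A$ offers $0$, and $C$ rejects at date $k$ and accepts at date $T$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma \ref{L:dated}(a), $0<c\leq\delta$.

(a) Normalize the weights on dates $k$ and $T$ in $A$'s objective to $1$ and $\omega\leq\eps$. An offer $x>c$ is accepted at both dates and yields $(1+\omega)(1-x)$. An offer $x<c$ is rejected at date $k$ and yields at most $\delta-c+\omega$. This is below $(1+\omega)(1-c)$, since $\omega c<\eps$. So the supremum is $(1+\omega)(1-c)$, and only the offer $c$, accepted at both dates, attains it.

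(b) Every positive offer is accepted at date $T$, so the only possible maximizer is $0$, accepted at date $T$. It is rejected at date $k$ because $c>0$.
\end{proof}

Lemma \ref{L:dated}(c) gives \eqref{E:clock}. Together with Lemma \ref{L:two}(a), it gives \eqref{E:loop} for any loop with $D(E)=\{T-2,T\}$, $D(F)=\{T-1\}$, and $\gamma_E(T)\leq\eps\gamma_E(T-2)$.

\subsection*{The Construction}

In this subsection, $T\geq4$ is even, $\delta\geq0.9$, and $\lambda=\eps/2$. The memory contains one clock. Each routine has its own new states and an entry lottery, also denoted $M^i_t$. Its states are entered from outside only through that lottery, at date $t$. Routines with an even starting date $u\leq T-2$ are defined below, by downward recursion on $u$. The routine $M^i_{u-1}$ is one new plain dated state that leads to $M^i_u$. By Lemma \ref{L:dated}(c), agreement there is immediate, and
\begin{equation}\label{E:odd}
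U^A(M^i_{u-1})=\delta U^A(M^i_u),\qquad U^C(M^i_{u-1})\geq\eps+\delta U^C(M^i_u).
\end{equation}

\paragraph{Corridors.} Fix an even $u\leq T-2$ and a finite list of \textit{targets} $(s,t)$ with $u<t\leq T$. A corridor from $u$ has new dated states $Y_u,\dots,Y_{T-1}$ and a new loop $E\to F\to E$. Put $Y_T=B_T$.

For $u\leq t\leq T$, let $X_t$ be the uniform lottery over $Y_t$ and the states of the targets with date $t$. There is one modification: when $X_{T-2}$ selects $Y_{T-2}$, that state is replaced by $E$ with probability $1-\lambda$. The corridor is entered through $X_u$. It \textit{delivers} the target $(s,t)$ if $X_t$ is drawn and selects $s$.

Put $N_t=M^C_t$ for $u<t\leq T-2$, and put $N_{T-1}=F$ and $N_T=E$. The transition from $Y_t$ is:
\begin{center}
\begin{tabular}{l|cc}
 & offer $0$ rejected & offer $x>0$ rejected\\\hline
$t$ odd ($C$ proposes) & $(1-\lambda)N_{t+1}+\lambda X_{t+1}$ & $B_{t+1}$\\
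$t$ even ($A$ proposes) & $(1-\lambda)B_{t+1}+\lambda X_{t+1}$ & $N_{t+1}$
\end{tabular}
\end{center}
The induction hypothesis at date $t$ is
\begin{equation}\label{E:gap}
U^C(M^C_t)-b_t\geq\frac{\delta^4}{1+\delta}-\lambda\qquad\text{and}\qquad U^A(M^C_t)>0.
\end{equation}

\begin{lem}\label{L:corridor}
Consider a corridor from $u$ and an MBE in which \eqref{E:gap} holds for $u<t\leq T-2$. At each of $Y_u,\dots,Y_{T-1}$, the proposer offers $0$ and is rejected. Starting from $X_u$, each target is delivered with positive probability. If one target has a later date than another, its delivery probability is at most $\lambda$ times that of the other.
\end{lem}
\begin{proof}
The set $\{Y_{T-2},Y_{T-1},E,F\}$ is a block, entered at date $T-2$ with law $(1-\lambda)E+\lambda Y_{T-2}$. Within it, $(E,T-2)$ has probability $1-\lambda$. The players agree at $F$, so $(E,T)$ has probability at most $\lambda$. Since $\lambda/(1-\lambda)\leq\eps$, Lemma \ref{L:block} shows that \eqref{E:loop} holds. Hence $U^C(F)-b_{T-1}=\delta^2/(1+\delta)$ and $U^C(E,T)-b_T=\delta/(1+\delta)$. So \eqref{E:gap} holds with $N_t$ in place of $M^C_t$ for all $u<t\leq T$.

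Fix $Y_t$, and write $v=U^C(N_{t+1})$ and $b=b_{t+1}$. After the offer $0$ the responder's continuation payoff is positive, so that offer is rejected. Lemma \ref{L:dated}(b) bounds the payoff from other offers. If $t$ is odd, $C$ gets at least $\delta v-\lambda$ from the offer $0$ and at most $1-\delta(1-b)$ from any other. If $t$ is even, $A$ gets at least $\delta(1-b)-\lambda$ from the offer $0$ and at most $1-\delta v$ from any other. In both cases the advantage of the offer $0$ is at least
\[
\delta(v-b)-\lambda-\eps\geq\frac{\delta^5}{1+\delta}-2\eps>0.3-0.2>0.
\]
So each $X_t$ is drawn with positive probability. A target with date $t<T$ is delivered at least as often as $Y_t$ is reached. A later target requires both $Y_t$ and the branch of probability $\lambda$ that follows it.
\end{proof}

\paragraph{The routine for $C$.} Fix an even $u\leq T-2$. Take a cycle of new plain states
\[
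L_u\to L_{u+1}\to\dots\to L_{T-1}\to L_u,
\]
and a new corridor from $u$ with targets $(L_k,T)$ for even $k$ with $u<k\leq T-2$. Let $M^C_u=(1-\lambda)L_u+\lambda X_u$. Then $D(L_k)=\{k\}$ for odd $k$ and $D(L_k)=\{k,T\}$ for even $k$. Define
\begin{equation}\label{E:a}
a_u=\frac{\eps}{1-\delta^{T-u}}\leq\eps+\frac{1}{T-u},
\end{equation}
where the inequality follows from $\delta^{-n}\geq1+n\eps$.

\begin{lem}\label{L:C}
In every MBE, \eqref{E:gap} holds for all $t\leq T-2$. Moreover, $U^C(M^C_t)\geq1-a_u-\lambda$ for even $u\leq T-2$ and $t\in\{u-1,u\}$.
\end{lem}
\begin{proof}
Assume \eqref{E:gap} for $u<t\leq T-2$. This is vacuous when $u=T-2$. The cycle and its corridor form a block $Z$. The players agree at $L_{u+1}$ by Lemma \ref{L:dated}(c). So under $\Pr_Z$, neither $(L_u,T)$ nor any $(L_k,k)$ with $k\geq u+2$ is reached. The position $(L_u,u)$ is reached, and so is every target by Lemma \ref{L:corridor}. Lemma \ref{L:block} gives
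\[
\gamma_{L_u}(u)=1,\qquad \gamma_{L_k}(T)=1\quad\text{for even }k>u.
\]

By Lemma \ref{L:two}, $A$ offers $c=\delta U^C(L_{u+1})$ in state $L_u$, and this is accepted at dates $u$ and $T$. At $(L_k,k)$ with $k>u$ even, she offers $0$ and is rejected. At $(L_k,k)$ with $k$ odd, she is held to her continuation payoff. Hence $U^A(L_{u+1})=\delta^{T-u-1}(1-c)$. Since the players agree at $L_{u+1}$,
\[
c=\delta\left[1-\delta^{T-u-1}(1-c)\right],\qquad\text{so}\qquad 1-c=a_u.
\]
Therefore $U^A(M^C_u)\geq(1-\lambda)a_u>0$ and $U^C(M^C_u)\geq1-a_u-\lambda$.

Put $z=1-\delta^{T-u}\in[1-\delta^2,1]$. Then
\[
1-a_u-b_u=1-\frac{\eps}{z}-\frac{\delta z}{1+\delta}.
\]
This is concave in $z$, with values $\delta^3/(1+\delta)$ and $\delta^2/(1+\delta)$ at the endpoints. Thus $U^C(M^C_u)-b_u\geq\delta^3/(1+\delta)-\lambda$, which gives \eqref{E:gap} at $u$. By \eqref{E:clock} and \eqref{E:odd}, the gap at $u-1$ is at least $\delta$ times the gap at $u$, and $U^A(M^C_{u-1})>0$. This gives \eqref{E:gap} at $u-1$. Finally, \eqref{E:odd} implies $U^C(M^C_{u-1})\geq U^C(M^C_u)$.
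\end{proof}

By Lemma \ref{L:C}, the conclusions of Lemma \ref{L:corridor} hold for every corridor in every MBE.

\paragraph{The routine for $A$.} Fix an even $u\leq T-2$. For each odd $k$ with $u<k\leq T-3$, take a new odd state $H_k$ and new plain even states $P_k$ and $G_k$, both leading to $H_{k+2}$. Put $H_{T-1}=B_{T-1}$, and let $J$ be a new plain even state leading to $H_{u+1}$. Call an offer \textit{low} if $x<1-2\eps$ and \textit{high} otherwise. From $H_k$, the memory moves to
\[
\tfrac12P_k+\tfrac12G_k\ \text{ after a low offer},\qquad P_k\ \text{ after a high offer}.
\]
Take a new corridor from $u$ with targets $(G_k,k+1)$, $(H_k,T-1)$, and $(P_k,T)$ for all these $k$. Let $M^A_u=(1-\lambda)J+\lambda X_u$. Then $J$ is dated, $D(H_k)=\{k,T-1\}$, and $D(P_k)=D(G_k)=\{k+1,T\}$.

\begin{lem}\label{L:A}
In every MBE, $U^A(M^A_u)\geq1-\frac52\eps$ and $U^A(M^A_{u-1})\geq1-\frac72\eps$.
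\end{lem}
\begin{proof}
\textbf{Step 1 (Beliefs).} The new states of the routine, including those of its corridor, form a block $Z$. I claim that no position $(H_k,k)$ with $k\leq T-3$ is reached under $\Pr_Z$, and that
\begin{equation}\label{E:beliefs}
\gamma_{H_k}(T-1)=1,\qquad\gamma_{P_k}(T)=1,\qquad\gamma_{G_k}(T)\leq\eps\gamma_{G_k}(k+1).
\end{equation}
The players agree at $J$, so $(H_{u+1},u+1)$ is not reached. Suppose that $(H_k,k)$ is not reached. Then neither is $(P_k,k+1)$. All targets are delivered with positive probability, so Lemma \ref{L:block} gives the two equalities in \eqref{E:beliefs}. The position $(G_k,T)$ can only follow delivery of $(H_k,T-1)$. By Lemma \ref{L:corridor}, its probability is at most $\lambda$ times that of $(G_k,k+1)$, which gives the inequality. By Lemma \ref{L:two}(a), the players then agree at $(G_k,k+1)$. So play does not pass from $P_k$ or $G_k$ to $H_{k+2}$, and the claim follows by induction on $k$.

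\textbf{Step 2 (Payoffs).} Let $V_k=U^C(H_k,k)$. I show by downward induction that $V_k\leq2\eps$, starting from $V_{T-1}=\eps$. Let $k\leq T-3$ and put $c=\delta^2V_{k+2}<2\eps$.

By \eqref{E:beliefs} and Lemma \ref{L:two}, $A$ offers $\delta V_{k+2}$ in state $G_k$, which is accepted at both dates. She offers $0$ in state $P_k$, which is accepted only at date $T$. Hence $K^C(H_k,k,x)=c$ for every $x$. At $(H_k,T-1)$,
\[
(K^C,K^A)=\begin{cases}(c/2,\ \delta-c/2)&\text{after a low offer},\\(0,\ \delta)&\text{after a high offer}.\end{cases}
\]
Since $\gamma_{H_k}(T-1)=1$, almost every offer that $C$ makes at $(H_k,T-1)$ leaves $A$ certain that the date is $T-1$. With this belief she rejects low offers, because $\delta-c/2>1-2\eps$. She accepts a high offer only if $x\geq\delta$. So $U^C(H_k,T-1)\leq\max\{c/2,\eps\}=\eps$.

Let $p$ be her acceptance rule in state $H_k$. Since $C$ optimizes at $(H_k,T-1)$, \textit{every} low offer $x$ satisfies
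\[
c/2+p(x)(1-x-c/2)\leq\eps.
\]
She uses the same rule at date $k$. There a low offer gives $C$
\[
c+p(x)(1-x-c)\leq c/2+\left[c/2+p(x)(1-x-c/2)\right]\leq c/2+\eps\leq2\eps,
\]
and a high offer gives him at most $\max\{1-x,c\}\leq2\eps$. So $V_k\leq2\eps$.

Finally, $U^A(J)=1-\delta V_{u+1}\geq1-2\eps$, so $U^A(M^A_u)\geq1-2\eps-\lambda$. The second bound follows from \eqref{E:odd}.
\end{proof}

\subsection*{Proofs of the Main Results}

\begin{proof}[\bf Proof of Theorem \ref{T:main}]
Condition \eqref{E:margin} implies $5\eps<1/2$, so $\delta>0.9$ and the construction applies.

\textbf{The memory.} Add dated states $Q_1,\dots,Q_{t^*}$, and start at $Q_1$. Let $x_t=0$ for $t<t^*$, and let $x_{t^*}$ be the responder's share in the outcome $(t^*,y)$. Suppose $i$ proposes and $j$ responds at $Q_t$. If an offer other than $x_t$ is rejected, the memory moves to $M^j_{t+1}$. If $x_t$ is rejected, it moves to $Q_{t+1}$ when $t<t^*$, and to $M^i_{t+1}$ when $t=t^*$. There are $O(T)$ routines with $O(T)$ states each, and $|D(s)|\leq2$ for every state.

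\textbf{Uniqueness.} By \eqref{E:a} and Lemmas \ref{L:C} and \ref{L:A}, every MBE satisfies
\begin{equation}\label{E:threat}
\delta U^i(M^i_{t+1})\geq1-\kappa\qquad\text{for }i\in\{A,C\}\text{ and }t\leq t^*.
\end{equation}
By Lemma \ref{L:dated}(b), any offer other than $x_t$ gives the proposer at $Q_t$ at most $\kappa$. At $Q_{t^*}$, rejecting $x_{t^*}$ gives the responder at most $\kappa<x_{t^*}$. So this offer is accepted and gives the proposer more than $\kappa$, and it is therefore made.

Now let $t<t^*$, and suppose play from $Q_{t+1}$ ends in $(t^*,y)$. After the offer $0$, both players' continuation payoffs exceed $\kappa$ by \eqref{E:margin}. So the responder rejects it, and the proposer strictly prefers it to every other offer. By induction, every MBE passes through $Q_1,\dots,Q_{t^*}$ and ends in $(t^*,y)$.

\textbf{Existence.} Define a pure profile by backward induction on the date. In each state $H_k$ with $k\leq T-3$, player $A$ accepts if and only if $x\geq\delta$, and $C$ offers $\delta$ at both dates. At every other position, the responder accepts if and only if $x$ is at least his or her continuation payoff. This is feasible for $A$ because all other odd states are dated. The remaining offers are:
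\begin{center}
\begin{tabular}{l|l}
State & Offer\\\hline
plain and dated & the responder's continuation payoff\\
$Q_t$ & $x_t$\\
$E$ & $\delta/(1+\delta)$\\
$L_u$ in $M^C_u$ & $1-a_u$\\
$G_k$ & $\delta\eps$\\
$Y_t$, $P_k$, and $L_k$ in $M^C_u$ for even $k>u$ & $0$
\end{tabular}
\end{center}

To obtain beliefs, choose a finite set $\Omega$ of offers such that every possible transition between two states is possible after some offer in $\Omega$. In the $n$th approximating profile, each proposer draws uniformly from $\Omega$ with probability $1/n$, and each acceptance probability is multiplied by $1-1/n$. Let $\gamma$ be a subsequential limit of the resulting beliefs. In each odd state, $C$'s offer does not depend on the date, so $\alpha_{s,x}=\gamma_s$ is consistent.

Under this profile, $C$ gets at least $\eps$ in each plain dated odd state and exactly $\eps$ in each $H_k$. So the zero offers in $L_k$ and $P_k$ are rejected at the earlier date. The offers in $E$, $L_u$, and $G_k$ equal $C$'s continuation payoff at the earlier date, by the equations for $c$ in Example \ref{X:loop} and Lemma \ref{L:C} and because $V_{k+2}=\eps$. They are therefore accepted at both dates. The payoff bounds for routines use only the branch of probability $1-\lambda$, so \eqref{E:loop}, \eqref{E:gap}, and \eqref{E:threat} hold for this profile. The strict inequalities above then show that the prescribed offers at $Y_t$ and $Q_t$ are optimal and receive the stated responses.

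Play within each block is thus as described in Lemmas \ref{L:corridor}--\ref{L:A}, and Lemma \ref{L:block} gives the same conclusions about $\gamma$. Responders accept when indifferent, so the suprema in the proofs of Lemmas \ref{L:dated}(c) and \ref{L:two} are attained. Hence the offers in all plain states are optimal. In state $H_k$, player $A$ believes that the date is $T-1$. Her continuation payoff exceeds $1-2\eps$ after a low offer and equals $\delta$ after a high one, so her rule is optimal. There $C$ gets $\eps$ by offering $\delta$, less by offering more, and at most $\delta^2\eps$ from a rejected offer. All other responses are optimal by definition. So the profile is an MBE.

For a finite lottery over outcomes, use a separate chain $(Q_t)$ for each outcome and draw the initial state accordingly.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C:power}]
Start the memory at $M^A_1$. Lemma \ref{L:dated}(c) and Lemma \ref{L:A} give immediate agreement and the bound. Existence follows as in Theorem \ref{T:main}, without the states $Q_t$. The last claim is Lemma \ref{L:dated}(a).
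\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C:real}]
Suppose first that $\nu$ has finite support in $(0,\tau)\times(0,1)$. Replace each point $(\theta,y)$ of the support by the outcome $(\lceil\theta T/\tau\rceil,y)$. As $T\to\infty$, the left side of \eqref{E:margin} tends to $e^{-r\theta}\min\{y,1-y\}>0$, while $\kappa\to0$. So Theorem \ref{T:main} applies for large $T$. Such distributions are dense in the weak topology, which is metrizable, and a diagonal argument gives the general case.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{P:exante}]
Suppose $A$ rejects every offer and always offers $\eta>0$. Then $C$ accepts by period $T$, so she gets at least $\delta^{T-1}(1-\eta)$. Letting $\eta\to0$ proves the first claim.

For the second, fix $C$'s strategy from the existence proof, and consider $A$'s first departure from the prescribed play at some $Q_t$. If it ends the game, she has either accepted $0$ or conceded at least $1-\kappa$. Otherwise the memory moves to $M^C_u$ or $M^C_{u-1}$ for some even $u\leq t^*+2$. At $M^C_{u-1}$ she is offered at most $a_u+\lambda$. At $M^C_u$ the corridor is entered with probability $\lambda$, and there she gets at most $1$. In the cycle before period $T$, player $C$ offers at most $a_u$ and accepts only offers of at least $\delta-a_u$. An agreement in period $T$ is worth at most $\delta^{T-1}$ to her. So, conditional on a departure, her expected payoff is at most
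\[
\max\{\kappa,\ \lambda+\eps+a_u+\delta^{T-1}\}\leq\kappa+\delta^{T-1}\leq\delta^{t^*-1}y.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:limits}]
(i) If all positions at date $t+1$ have the backward induction payoffs, or if $t=T$, then continuation payoffs at date $t$ depend on neither the state nor the offer. Lemma \ref{L:dated}(c) then gives the backward induction play at date $t$.

(ii) The argument follows \citet{ss}. Let $m$ be the least value of $U^C$ over odd positions. No even position is in the last period, so $C$ can secure $\delta m$ there by rejecting. Hence $K^A\leq\delta(1-\delta m)$ at every odd position, and $A$ accepts any larger offer under any belief. So $m\geq1-\delta(1-\delta m)$, that is, $m\geq1/(1+\delta)$.

(iii) Put $\rho=\delta/(1+\delta)$. Let every proposer offer $\rho$. Let every responder accept if and only if $x\geq\rho$, except that $C$ accepts everything in period $T$. Before period $T$, a rejection gives the responder $\rho$ and the proposer $\delta\rho<1-\rho$. So this is an MBE if there are consistent beliefs with $\gamma_s(T)=0$ for all $s$.

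Take $\Omega$ as in the proof of Theorem \ref{T:main}. For large $n$, let each offer in $\Omega$ below $\rho$ be made with probability $n^{-2}$, each offer in $\Omega$ above $\rho$ with probability $n^{-1}$, and $\rho$ otherwise. Before period $T$, let offers above $\rho$ be rejected with probability $n^{-1}$, and $\rho$ with probability $n^{-2}$. Every possible transition then has probability of exact order $n^{-2}$. So $\Pr^n(s,t)$ has exact order $n^{-2(t-1)}$, and $\gamma_s$ is concentrated on $\min D(s)$. Set $\alpha_{s,x}=\gamma_s$. Transitions do not depend on the date, so a shortest path to $s$ repeats no state. Hence $\min D(s)\leq|S|<T$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Abreu and Gul(2000)]{ag} Abreu, D. and F. Gul (2000): ``Bargaining and Reputation,'' \textit{Econometrica}, 68, 85--117.
\bibitem[Aumann et al.(1997)]{ahp} Aumann, R. J., S. Hart, and M. Perry (1997): ``The Absent-Minded Driver,'' \textit{Games and Economic Behavior}, 20, 102--116.
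\bibitem[Avery and Zemsky(1994)]{az} Avery, C. and P. B. Zemsky (1994): ``Money Burning and Multiple Equilibria in Bargaining,'' \textit{Games and Economic Behavior}, 7, 154--168.
\bibitem[Berker et al.(2024)]{berker} Berker, R. E., E. Tewolde, I. Anagnostides, T. Sandholm, and V. Conitzer (2024): ``The Value of Recall in Extensive-Form Games,'' arXiv:2412.19659.
\bibitem[Chen et al.(2024)]{chen} Chen, E., A. Ghersengorin, and S. Petersen (2024): ``Imperfect Recall and AI Delegation,'' working paper.
\bibitem[Fanning(2016)]{fanning} Fanning, J. (2016): ``Reputational Bargaining and Deadlines,'' \textit{Econometrica}, 84, 1131--1179.
\bibitem[Fernandez and Glazer(1991)]{fg} Fernandez, R. and J. Glazer (1991): ``Striking for a Bargain Between Two Completely Informed Agents,'' \textit{American Economic Review}, 81, 240--252.
\bibitem[Fershtman and Seidmann(1993)]{fs} Fershtman, C. and D. J. Seidmann (1993): ``Deadline Effects and Inefficient Delay in Bargaining with Endogenous Commitment,'' \textit{Journal of Economic Theory}, 60, 306--321.
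\bibitem[Fudenberg et al.(1988)]{fkl} Fudenberg, D., D. M. Kreps, and D. K. Levine (1988): ``On the Robustness of Equilibrium Refinements,'' \textit{Journal of Economic Theory}, 44, 354--380.
\bibitem[Haller and Holden(1990)]{hh} Haller, H. and S. Holden (1990): ``A Letter to the Editor on Wage Bargaining,'' \textit{Journal of Economic Theory}, 52, 232--236.
\bibitem[Kreps and Wilson(1982)]{kw} Kreps, D. M. and R. Wilson (1982): ``Sequential Equilibria,'' \textit{Econometrica}, 50, 863--894.
\bibitem[Lambert et al.(2019)]{lms} Lambert, N. S., A. Marple, and Y. Shoham (2019): ``On Equilibria in Games with Imperfect Recall,'' \textit{Games and Economic Behavior}, 113, 164--185.
\bibitem[Li(2007)]{li} Li, D. (2007): ``Bargaining with History-Dependent Preferences,'' \textit{Journal of Economic Theory}, 136, 695--708.
\bibitem[Ma and Manove(1993)]{mm} Ma, C. A. and M. Manove (1993): ``Bargaining with Deadlines and Imperfect Player Control,'' \textit{Econometrica}, 61, 1313--1339.
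\bibitem[Piccione and Rubinstein(1997)]{pr} Piccione, M. and A. Rubinstein (1997): ``On the Interpretation of Decision Problems with Imperfect Recall,'' \textit{Games and Economic Behavior}, 20, 3--24.
\bibitem[Roth et al.(1988)]{rms} Roth, A. E., J. K. Murnighan, and F. Schoumaker (1988): ``The Deadline Effect in Bargaining: Some Experimental Evidence,'' \textit{American Economic Review}, 78, 806--823.
\bibitem[Rubinstein(1982)]{rubinstein82} Rubinstein, A. (1982): ``Perfect Equilibrium in a Bargaining Model,'' \textit{Econometrica}, 50, 97--109.
\bibitem[Rubinstein(1989)]{rubinstein89} Rubinstein, A. (1989): ``The Electronic Mail Game: Strategic Behavior Under `Almost Common Knowledge','' \textit{American Economic Review}, 79, 385--391.
\bibitem[Schlegel and Sun(2025)]{schlegel} Schlegel, C. and X. Sun (2025): ``Conditional Recall,'' arXiv:2510.21904.
\bibitem[Shaked and Sutton(1984)]{ss} Shaked, A. and J. Sutton (1984): ``Involuntary Unemployment as a Perfect Equilibrium in a Bargaining Model,'' \textit{Econometrica}, 52, 1351--1364.
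\bibitem[St{\aa}hl(1972)]{stahl} St{\aa}hl, I. (1972): \textit{Bargaining Theory}, Stockholm School of Economics.
\bibitem[Weinstein and Yildiz(2013)]{wy} Weinstein, J. and M. Yildiz (2013): ``Robust Predictions in Infinite-Horizon Games---An Unrefinable Folk Theorem,'' \textit{Review of Economic Studies}, 80, 365--394.
\bibitem[Wilson(2014)]{wilson} Wilson, A. (2014): ``Bounded Memory and Biases in Information Processing,'' \textit{Econometrica}, 82, 2257--2294.
\bibitem[Wittbrodt(2025)]{wittbrodt} Wittbrodt, C. (2025): ``Bargaining with Absentmindedness,'' arXiv:2509.05828.
\end{thebibliography}

\end{document}
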